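\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}

\title{The Precision Needed by Gradient Descent,\\ via Finite-Width Data Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
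\maketitle

\begin{abstract}
Full-batch gradient descent on $b$ samples can emulate any learning algorithm if its gradients are computed to precision $\rho<1/(8b)$, as shown by Abbe, Kamath, Malach, Sandon and Srebro. Their work leaves open how much precision learning really requires. We determine this precision up to a constant factor. Let $s$ be the number of parameters times the number of steps. To learn every class of $2^d$ hypotheses to error $\varepsilon$, precision of order $\varepsilon\sqrt{(\log s)/d}$ is necessary and sufficient in the realizable case, and precision of order $\varepsilon^{3/2}\sqrt{(\log s)/d}$ in the agnostic case. The upper bounds use two gradient steps and the optimal number of samples. The lower bounds hold for every differentiable model and every sample size. The main tool is a data reconstruction theorem: rounded updates of a finite-width random feature model determine, in polynomial time, all but a fraction $O(\rho+\rho^2b/\log s)$ of the batch. The same theorem identifies the power of mini-batch training at intermediate precision. It equals that of statistical queries together with samples contaminated at rate $\Theta(\rho^2b/\log s)$.
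\end{abstract}

\section{Introduction}

Neural networks are commonly trained with only a few bits per gradient entry. The learner sees its data through gradients averaged over a batch, so rounding can erase the contribution of individual samples. It is natural to ask how coarse the rounding may become before gradient descent loses its ability to learn.

Abbe and Sandon \cite{AS} showed that stochastic gradient descent (SGD) with one sample per step can emulate every efficient learner, and that this fails for noisy gradients averaged over very large batches. Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS} then related the batch size $b$ to the precision $\rho$. If $\rho<1/(8b)$, both mini-batch and full-batch descent simulate every sample-based (PAC) learner. If $\rho$ is large, both can be simulated by statistical queries (SQ) \cite{Kearns}. For $T$ steps on $p$ parameters, their SQ simulation needs $\rho^2b\gtrsim\log(Tp)$ with mini-batches, and they single out the range in between as unresolved. With full batches the gap is far wider, because their simulation needs $\rho^2 b$ to exceed $Tp$ itself. It therefore says nothing about a model with more parameters than samples. Lower bounds that avoid SQ have recently been obtained for SGD on multi-index models \cite{BS}, but they do not concern arbitrary differentiable models.

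A separate line of work recovers training data from trained parameters \cite{Loo,Iurada}. Tansley, Makhlouf, Massart and Cartis \cite{TMMC}, extending an infinite-width argument of \cite{Loo}, view the update of a random feature (RF) model as the kernel embedding of a measure carried by the data. They compare the finite-width and infinite-width kernels uniformly over all inputs, and then isolate each training point with a test function. As a result, \emph{every} dataset that explains the update is close to the true one. Uniformity of this kind is what one needs against worst-case rounding. Our first goal is to prove such a guarantee for rounded updates, and to use it to find the precision required by full-batch gradient descent. The learner, in effect, runs a reconstruction attack on its own weights.

Our second goal concerns mini-batches. Rather than only comparing SGD with PAC and SQ learning, we look for a model without gradients that has the same power in the intermediate range.

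We obtain the following results, where $s=Tp$.
\begin{itemize}
\item A linear program recovers all but a fraction $O(\rho+\rho^2b/\log s)$ of a batch from rounded RF updates (Theorem~\ref{thm:recon}). The guarantee is informative up to $\rho\approx\sqrt{(\log s)/b}$, whereas the sample extraction of \cite{AKMSS} requires $\rho<1/(8b)$.
\item The coarsest precision at which full-batch descent learns all classes of $2^d$ hypotheses is $\Theta(\varepsilon\sqrt{(\log s)/d})$ in the realizable case and $\Theta(\varepsilon^{3/2}\sqrt{(\log s)/d})$ in the agnostic case (Theorem~\ref{thm:main}). The sufficient precisions that follow from \cite{AKMSS} are of order $\varepsilon/d$ and $\varepsilon^2/d$. We know of no earlier lower bound that holds for all sample sizes.
\item Full-batch descent is confined to SQ as soon as $\rho^2b\gtrsim\log s$ (Theorem~\ref{thm:sq}). At constant precision it cannot learn parities from any number of samples, although SGD can (Corollary~\ref{cor:sep}).
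\item Mini-batch SGD simulates, and is simulated by, learners that have statistical queries and samples contaminated at rate $\Theta(\rho^2b/\log s)$ (Theorem~\ref{thm:mini}). In particular, the batch size $b=\rho^{-\alpha}$ gives the full power of PAC learning for every $\alpha<2$.
\end{itemize}

Several ingredients are borrowed. Decoding noisy sums by linear programming is due to Dinur and Nissim \cite{DN}, and the logarithmic gain from extra queries is known in their setting \cite{DSSU}. There the unknowns are the private bits of known individuals, while here the points themselves are unknown and range over an exponentially large domain. We handle this with hashing and error-correcting codes, as in sparse recovery \cite{GLPS}. Other borrowed arguments are credited where they are used.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:recon} gives the reconstruction guarantee. Sections~\ref{sec:full} and~\ref{sec:mini} treat full batches and mini-batches. Proofs that are only sketched in the text are given in full in Appendix~\ref{app}.

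\section{Learning from rounded gradients}\label{sec:model}

We use the model of \cite{AKMSS}. Samples $z=(x,y)$ are drawn from a distribution $D$ on $\cZ=\{0,1\}^n\times\{0,1\}$. A model is a function $f(x,\vtheta)$ that is differentiable in $\vtheta\in\R^p$ almost everywhere. Let $\Phi_{\vtheta}(z)\in[-1,1]^p$ be the gradient of $\frac12(f(x,\vtheta)-y)^2$, clipped entrywise, and set to zero where it does not exist. The initialization $\vtheta_0$ is a function of $r$ fair coins, and
\[
\vtheta_t=\vtheta_{t-1}-\gamma g_t,\qquad t=1,\dots,T.
\]

\begin{assumption}\label{as:round}
The precision is $\rho\in\{1/2,1/4,\dots\}$. Given the batch $S_t$ of $b$ samples, $g_t$ may be any vector in $\rho\mathbb Z^p\cap[-1,1]^p$ with
\begin{equation}\label{eq:valid}
\Big\|g_t-\frac1b\sum_{z\in S_t}\Phi_{\vtheta_{t-1}}(z)\Big\|_\infty\le\frac{3\rho}{4}.
\end{equation}
\end{assumption}

We call such $g_t$ \emph{valid}. Any vector within $\rho/4$ of the batch average gives a valid $g_t$ once it is clipped and rounded to the nearest multiples of $\rho$.

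A \emph{full-batch} method uses the same $S\sim D^b$ at every step. A \emph{mini-batch} method draws the $S_t\sim D^b$ independently. The \emph{size} of a method is $Tp$. With $\mathcal L_D(f)=\E_D\frac12(f(x)-y)^2$, its error is
\[
\err(\cA,D)=\E\,\sup\mathcal L_D(f(\cdot,\vtheta_T)).
\]
The supremum is over valid $g_1,\dots,g_T$. It lies inside the expectation, so the rounding may depend on all coins and all batches.

An SQ method with tolerance $\tau$ adaptively chooses functions $\Phi:\cZ\to[-1,1]$ and receives $\E_D\Phi$ up to an error $\tau$. Its error is defined likewise, with a supremum over the admissible answers. We say that $\cA'$ \emph{simulates} $\cA$ within $\delta$ if $\err(\cA',D)\le\err(\cA,D)+\delta$ for every $D$. Throughout, $\delta\in(0,1/2]$, logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences.

It is convenient to describe learners through \emph{batch queries}. In round $t$, using its coins and the earlier answers, such a learner chooses a label $y_t$ and a map $\varphi_t:\{0,1\}^n\to[-1,1]^q$. It receives a vector within $4\rho$, in the maximum norm, of
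\[
\frac1b\sum_{(x,y)\in S_t}\mathbf 1\{y=y_t\}\,\varphi_t(x).
\]
The next lemma is a version of a construction in \cite{AKMSS}.

\begin{lemma}\label{lem:queries}
A learner with $r$ coins and $T$ batch queries of dimension $q$ is implemented by $T$ gradient steps on a model with $r+T(q+1)$ parameters, for all batches and all valid roundings. If the learner runs in polynomial time, the model and its gradient are computable in polynomial time.
\end{lemma}

\begin{proof}[Proof sketch]
In round $t$ the model is linear in a fresh block of parameters, with features $\varphi_t$. One step writes the answer into that block, which is then frozen.
\end{proof}

\section{Non-asymptotic guarantees for recovery from a rounded update}\label{sec:recon}

We choose random features for which reconstruction is a convex problem. By \cite{Spielman}, there is a code $w:\{0,1\}^n\to\{\pm1\}^\ell$ with $\ell\le Cn$ and a decoder $\Dec$ that returns $x$ from any word differing from $w(x)$ in at most $\gamma_0\ell$ positions. Here $\gamma_0>0$ is absolute and both maps run in polynomial time. After padding, $\ell$ is a power of two.

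Let $B$ be the least power of two with $B\ge b^2/\delta$. Let $\pi:\{0,1\}^n\to[B]$ be a uniformly random $\mathbb F_2$-linear map, so that two distinct points collide with probability $1/B$. For $j\in[q]$ and $\beta\in[B]$, draw independent uniform signs $\sigma_{j\beta}$ and indices $i_{j\beta}\in[\ell]$. Define the features and a linear map $A:\R^{B\times\ell}\to\R^q$ by
\begin{equation}\label{eq:features}
\varphi(x)_j=\sigma_{j,\pi(x)}\,w(x)_{i_{j,\pi(x)}},
\qquad
A(U)_j=\sum_{\beta=1}^B\sigma_{j\beta}\,U_{\beta,i_{j\beta}}.
\end{equation}
We identify a multiset with its multiplicity function $\nu$. Let $V(\nu)$ be the matrix whose row $\beta$ is $\sum_{x:\pi(x)=\beta}\nu(x)w(x)$. Then $\sum_x\nu(x)\varphi(x)=A(V(\nu))$, which suggests Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Data reconstruction from a rounded update}\label{alg}
\begin{algorithmic}[1]
\State Let $v\in\R^q$ be within $\tau$, in the maximum norm, of $\frac1b\sum_x\nu(x)\varphi(x)$.
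\State By linear programming, find $\hat V\in\R^{B\times\ell}$ with $\|A(\hat V)-bv\|_\infty\le\tau b$. If there is none, take $\hat V=0$.
\State For each $\beta$, let $\hat x_\beta=\Dec(\operatorname{sign}\hat V_\beta)$, and let $\hat\nu_\beta$ be the integer nearest to a median of $|\hat V_{\beta1}|,\dots,|\hat V_{\beta\ell}|$.
\State Return the multiset $\hat\nu=\sum_\beta\hat\nu_\beta\mathbf 1_{\hat x_\beta}$.
\end{algorithmic}
\end{algorithm}

For $U=V(\nu)-V(\nu')$, the quantity $\E A(U)_j^2=\|U\|_F^2/\ell$ is the squared maximum mean discrepancy of the infinite-width kernel. As in \cite{TMMC}, we first pass from infinite to finite width, uniformly over all candidates. Rounding bounds every coordinate of the residual, and not only its mean square. To exploit this we use the truncated discrepancy
\[
\Psi(U)=\frac1\ell\sum_{\beta,i}\psi(U_{\beta i}),\qquad\psi(u)=\min\{u^2,|u|\}.
\]

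\begin{lemma}\label{lem:width}
Let $L\ge1$ be an integer and suppose that
\begin{equation}\label{eq:width}
q\ge C\,24^L\,\ell\,\big(B\ell(L+\log\ell)+\log(1/\delta)\big).
\end{equation}
Then, with probability at least $1-\delta/2$, for all $U\in\R^{B\times\ell}$ and all $t>0$,
\[
\|A(U)\|_\infty\le t\quad\Longrightarrow\quad\Psi(U)\le8t+\frac{16t^2}{L}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
If $\Psi(U)$ is larger, a single coordinate $A(U)_j$ exceeds $t$ with probability at least $24^{-L}/(4\ell)$. These events are halfspaces, so $q$ random coordinates hit all of them at once.
\end{proof}

\begin{theorem}\label{thm:recon}
Let $\nu$ be a multiset of at most $b$ points of $\{0,1\}^n$, and let $q$ satisfy \eqref{eq:width}. With probability at least $1-\delta$ over the features, for every $\tau>0$ and every admissible input $v$, Algorithm~\ref{alg} returns $\hat\nu$ with
\[
\|\hat\nu-\nu\|_1\le C\Big(\tau b+\frac{\tau^2b^2}{L}\Big).
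\]
\end{theorem}

\begin{proof}[Proof sketch]
The hash gives each point its own row. This plays the role of the bump functions in \cite{TMMC}. A row that is decoded wrongly contributes to $\Psi(\hat V-V(\nu))$ in proportion to the error it causes.
\end{proof}

No separation between the points is assumed, and repetitions are allowed. The integer $L$ is of the order of the logarithm of the excess width.

\begin{corollary}\label{cor:two}
For all $b,\rho,L,\delta$ there is a learner with two batch queries, of size $2^{O(L)}\poly(n,b,1/\delta)$, with the following property. For every full batch $S$, with probability at least $1-\delta$ and for all valid roundings, it computes a multiset $\hat S$ of $b$ samples whose empirical distribution is within total variation distance $C(\rho+\rho^2b/L)$ of that of $S$.
\end{corollary}

\begin{proof}
Query $\varphi$ once for each label, and apply Theorem~\ref{thm:recon} with $\tau=4\rho$ and failure probability $\delta/2$. Then delete or add samples until there are exactly $b$. This at most doubles the $\ell_1$ error.
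\end{proof}

\section{The precision needed with full batches}\label{sec:full}

\subsection{Sharp thresholds for realizable and agnostic learning}

Let $\cH$ be a class of Boolean functions on $\{0,1\}^n$, and let $\er_D(f)=\PP_D[\mathbf 1\{f(x)\ge1/2\}\ne y]$. A method \emph{learns $\cH$ agnostically} to error $\varepsilon$ if, for every $D$,
\[
\E\,\sup\er_D(f(\cdot,\vtheta_T))\le\min_{h\in\cH}\er_D(h)+\varepsilon.
\]
It learns $\cH$ in the \emph{realizable} case if this holds whenever the minimum is zero.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds whenever $0<\varepsilon\le1/10$ and $(nd/\varepsilon)^C\le s\le2^{d/4}$. Set
\[
(\rho^*,b^*)=
\begin{cases}
\big(\varepsilon\sqrt{(\log s)/d},\ d/\varepsilon\big)&\text{in the realizable case,}\\[2pt]
\big(\varepsilon^{3/2}\sqrt{(\log s)/d},\ d/\varepsilon^2\big)&\text{in the agnostic case.}
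\end{cases}
\]
\begin{enumerate}
\item[(a)] If $\rho\le c\rho^*$, every class with $|\cH|\le2^d$ is learned to error $\varepsilon$ by a full-batch method of precision $\rho$ and size at most $s$, with $T=2$ and $b\le Cb^*$. In the agnostic case it suffices that $\cH$ has VC dimension at most $d$.
\item[(b)] If $\rho\ge C\rho^*$ and $d\le n$, no full-batch method of precision $\rho$ and size at most $s$ learns the $2^d$ parities of the first $d$ bits to error $\varepsilon$, whatever the sample size $b$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), minimize the empirical error on the reconstructed dataset. This succeeds if $b\gtrsim b^*$ and $\rho^2b/\log s\lesssim\varepsilon$. For (b), let only a fraction $5\varepsilon$ of the samples carry the parity. Fewer than $cb^*$ samples do not determine it. With more, the rounding can replace the informative samples by their average under random labels, and the whole trajectory becomes independent of the parity.
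\end{proof}

Thus the number of bits per gradient entry is determined up to an additive constant. In the realizable case it is $\frac12\log_2d+\log_2(1/\varepsilon)-\frac12\log_2\log s\pm O(1)$.

\subsection{Comparison with statistical queries and with SGD}

\begin{theorem}\label{thm:sq}
If $\rho^2b\ge128\log(2s/\delta)$, every full-batch method of size $s$ is simulated within $\delta$ by an SQ method with $s$ queries of tolerance $\rho/8$.
\end{theorem}

\begin{proof}
The SQ method starts from the same $\vtheta_0$. At each step it queries the $p$ coordinates of $\Phi_{\vtheta_{t-1}}$ and rounds the answers to obtain $g_t$. It clips the final predictor to $[0,1]$, which does not increase the loss and bounds it by $1/2$.

Fix the coins, and among the finitely many possible trajectories fix one with the largest loss. This trajectory does not depend on $S$. By Hoeffding's inequality, its $s$ queries all have empirical means on $S$ within $\rho/8$ of their expectations, except with probability $2se^{-\rho^2b/128}\le\delta$. In that case the trajectory is valid for $S$. Averaging over $S$ and the coins gives the claim.
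\end{proof}

\begin{corollary}\label{cor:sep}
Parities on $n$ bits are learned to error $1/10$, in the realizable case, by SGD of polynomial size with $b=1$ and $\rho=1/16$. Every full-batch method of polynomial size that does so has $\rho=O(\sqrt{(\log n)/n})$, and this order is attained.
\end{corollary}

\begin{proof}
By \cite[Theorem 1a]{AKMSS}, if $\rho<1/(8b)$, every learner with $m$ samples and $r$ coins is simulated within $\delta$ by a mini-batch method of size $\poly(n,m,r,b,1/\delta)$. Apply this to Gaussian elimination, noting that $\er_D\le8\mathcal L_D$. The rest is Theorem~\ref{thm:main} with $d=n$.
\end{proof}

\section{The power of mini-batches at intermediate precision}\label{sec:mini}

An \emph{$\eta$-contaminated method} receives $m$ independent samples from an unknown $D'$ with $\TV(D,D')\le\eta$. It may also use $r$ coins and $k$ statistical queries to $D$ itself, with tolerance $\tau\le1$. It outputs a predictor $f$ with values in $[0,1]$. Its error is $\sup_{D'}\E\sup\mathcal L_D(f)$, where the inner supremum is over admissible answers.

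\begin{theorem}\label{thm:mini}
\begin{enumerate}
\item[(a)] Let $L\ge1$ be an integer. If $\rho\le\tau/32$ and $\eta\ge C(\rho+\rho^2b/L)$, every $\eta$-contaminated method is simulated within $\delta$ by a mini-batch method of precision $\rho$, batch size $b$ and size $2^{O(L)}\poly(n,b,k,m,r,1/\tau,1/\delta)$. The same holds with a full-batch method if $b\ge N_0$, where $N_0=\poly(n,k,m,1/\tau,1/\delta)$.
\item[(b)] Let $\Lambda=\log(2s/\delta)$. If $\rho b\ge C\Lambda$ and $\eta\le\rho^2b/(C\Lambda)$, every mini-batch method of precision $\rho$, batch size $b$ and size $s$ is simulated within $\delta$ by an $\eta$-contaminated method with $k=s$ and $m,1/\tau\le\poly(s,b,1/\rho,1/\delta)$.
\end{enumerate}
In both directions the additional computation is polynomial in the stated bounds.
\end{theorem}

\begin{proof}[Proof sketch]
For (a), reconstruct many batches and run the method on random subsamples of the result. The rounding knows the coins, so it could corrupt exactly the points of any one subsample. We therefore average over enough subsamples to allow a union bound over all possible reconstructions. For (b), compute the gradient on a contaminated batch and remove its bias with a statistical query. The remaining error is a centered fluctuation of order $\sqrt{\eta\Lambda/b}$, which the rounding absorbs.
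\end{proof}

With $L\approx\Lambda$ the two contamination rates agree up to a constant factor, while the tolerances agree up to a polynomial. This gives exact statements in the formulation of \cite{AKMSS} where the batch size is a prescribed function $b(n,\rho)$ and the learner chooses the precision. A \emph{problem} is a sequence of families of distributions on $\cZ$, indexed by $n$. It is \emph{learnable} if, for every $a>0$ and all large $n$, error $n^{-a}$ is achieved on the whole family with all resources, including $1/\rho$ and $1/\tau$, polynomial in $n$.

\begin{corollary}\label{cor:classes}
\begin{enumerate}
\item[(a)] Let $b(n,\rho)=\lceil\rho^{-\alpha}\rceil$ with $0<\alpha<2$. Mini-batch and full-batch methods both learn exactly the PAC-learnable problems.
\item[(b)] Let $b(n,\rho)=\lceil\max\{\kappa(n)/\rho^2,(\log n)^2/\rho\}\rceil$, with $\kappa$ and $1/\kappa$ polynomially bounded. A problem is learnable by mini-batch methods if and only if it is learnable by $\eta$-contaminated methods with $\eta=c_a\kappa(n)/\log n$, for some constants $c_a>0$.
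\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta$ inverse polynomial. (a) Gradient methods are sample-based. Conversely, a learner with $m$ samples tolerates contamination $\eta=\delta/m$ at a cost of at most $\delta$ in error. As $\rho\to0$, both $\rho+\rho^2b$ and $1/b$ decay as powers of $\rho$. Hence Theorem~\ref{thm:mini}(a) applies with $L=1$ and an inverse polynomial $\rho$.

(b) We have $\rho b\ge(\log n)^2$, $\rho^2b\ge\kappa$ and $\Lambda=O(\log n)$, so Theorem~\ref{thm:mini}(b) gives one direction. For the other, let $L$ be a large multiple of $\log n$. Choose an inverse polynomial $\rho$ with $\rho\le\tau/32$, $C\rho\le\eta/2$ and $\rho^2b\le2\kappa$, and apply Theorem~\ref{thm:mini}(a).
\end{proof}

\paragraph{Conclusion.}
Rounding gradients to precision $\rho$ can hide a fraction of about $\rho^2b/\log s$ of the data. A wide random feature layer prevents it from hiding more, apart from a term of order $\rho$. This fixes the precision needed by full-batch descent and describes mini-batch SGD in the intermediate range. As in \cite{AS,AKMSS}, the positive results use models built for the purpose, and they make no claim about standard architectures. The reconstruction is efficient, but the empirical minimization in Theorem~\ref{thm:main}(a) need not be. We leave open the optimal precision for efficiently computable models, and whether Theorem~\ref{thm:mini}(b) has a full-batch analogue.

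\appendix
\section{Proofs of the theoretical results}\label{app}

Besides standard concentration and information inequalities, we use the following result.

\begin{theorem}[$\epsilon$-net theorem \cite{BEHW}]\label{thm:net}
Consider a family of subsets of a finite probability space, of VC dimension at most $v$, and let $\epsilon,\delta\in(0,1/2]$. An independent sample of size at least $C\epsilon^{-1}(v\log(1/\epsilon)+\log(1/\delta))$ meets every set of the family of measure at least $\epsilon$, with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:queries}]
The parameters are $\vtheta=(R,u_1,\zeta_1,\dots,u_T,\zeta_T)$, with $R\in\R^r$, $u_t\in\R^q$ and $\zeta_t\in\R$. Initially $R$ holds the coins and all other entries vanish. The step size is $\gamma=1$.

Let bars denote rounding to the nearest multiple of $\rho$, and let $t$ be the first index with $\bar\zeta_t=0$. Let $(y_t,\varphi_t)$ be the query made with coins $\bar R$ and answers $2\bar u_1,\dots,2\bar u_{t-1}$. Define
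\[
f(x,\vtheta)=1-y_t+(2y_t-1)\Big(-2\rho+\frac{\zeta_t+u_t^\top\varphi_t(x)}2\Big).
\]
If there is no such index, $f(\cdot,\vtheta)$ is the learner's output for these coins and answers. Where the learner is undefined, set $f=0$. The model is affine on each rounding cell, so it is differentiable almost everywhere, and at every point of $\rho\mathbb Z^p$.

Suppose that after $t-1$ steps the first $t-1$ blocks hold admissible answers with $\zeta_1,\dots,\zeta_{t-1}\ge\rho$, and that the other blocks vanish. The gradient of the loss with respect to $(u_t,\zeta_t)$ is
\[
-\big(\rho+\tfrac12\mathbf 1\{y=y_t\}\big)\,(\varphi_t(x),1),
\]
which is not affected by clipping. All other partial derivatives vanish, and the only valid rounding of zero is zero. After the step, $\zeta_t\ge\rho-3\rho/4>0$, and so $\zeta_t\ge\rho$. Moreover, $2u_t$ is within $2\rho+3\rho/2\le4\rho$ of the required average. The claim follows by induction.
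\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Fix $U$ and $t>0$ with $\Psi:=\Psi(U)>8t+16t^2/L$. Let $X=\sum_\beta\sigma_\beta U_{\beta,i_\beta}$ be one coordinate of $A(U)$. We show that
\begin{equation}\label{eq:anti}
\PP[X>t]\ge\frac{24^{-L}}{4\ell}.
\end{equation}

Suppose first that $|U_{\beta i}|>t$ for some entry. With probability $1/(2\ell)$, the term of row $\beta$ is this entry with a positive sign. The sum of the other terms is independent and symmetric, so $\PP[X>t]\ge1/(4\ell)$.

Suppose now that all entries are at most $t$ in absolute value. Let $a_\beta=|U_{\beta,i_\beta}|$ and $Y=\sum_\beta\psi(a_\beta)$. The summands are independent and lie in $[0,t]$, and $\E Y=\Psi$. Thus $\operatorname{Var}Y\le t\Psi$, and Chebyshev's inequality gives $\PP[Y<\Psi/2]\le4t/\Psi\le1/2$. Condition on indices for which $Y\ge\Psi/2\ge4t+8t^2/L$.

Following the grouping argument of \cite{MS}, we find at most $L$ disjoint sets $G\subseteq[B]$ with $\sum_G\|a_G\|_2\ge2t$. Let $\lambda=2t/L$, and call $a_\beta$ large if $a_\beta\ge\lambda$.
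\begin{itemize}
\item If the large values sum to at least $2t$, use them as singletons. Take all of them if there are at most $L$, and any $L$ of them otherwise.
\item If not, the squares of the other values sum to at least $Y-2t\ge2L\lambda^2$, and each square is below $\lambda^2$. A greedy choice gives $L$ disjoint sets with $\lambda^2\le\|a_G\|_2^2<2\lambda^2$.
\end{itemize}
Let $X_G$ be the part of $X$ indexed by $G$. Since $\E X_G^4\le3\|a_G\|_2^4$, the Paley--Zygmund inequality gives $\PP[X_G^2\ge\|a_G\|_2^2/2]\ge1/12$. By symmetry, $\PP[X_G\ge\|a_G\|_2/\sqrt2]\ge1/24$. The remaining part of $X$ is nonnegative with probability at least $1/2$. By independence, $X\ge\sqrt2\,t$ with conditional probability at least $24^{-L}/2$. This proves \eqref{eq:anti}.

Each coordinate of $A$ is the inner product with an independent random element of $\R^{B\times\ell}$. The events $\{X>t\}$ are halfspaces for that element, and halfspaces have VC dimension $B\ell+1$. Apply Theorem~\ref{thm:net} with $\epsilon=24^{-L}/(4\ell)$. Under \eqref{eq:width}, with probability at least $1-\delta/2$, every such pair $(U,t)$ has $A(U)_j>t$ for some $j$.
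\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recon}]
The map $\pi$ is injective on the support of $\nu$ except with probability $b^2/(2B)\le\delta/2$. Assume this, and assume the conclusion of Lemma~\ref{lem:width}. The linear program is feasible, because $V(\nu)$ satisfies it. For any solution, $U=\hat V-V(\nu)$ has $\|A(U)\|_\infty\le2\tau b$, so
\begin{equation}\label{eq:psi}
\Psi(U)\le16\tau b+64\tau^2b^2/L.
\end{equation}

Row $\beta$ of $V(\nu)$ equals $\nu_\beta w(x_\beta)$ for an integer $\nu_\beta\ge0$ and a point $x_\beta$, which is arbitrary if $\nu_\beta=0$. Let $e_\beta=\frac1\ell\sum_i\psi(U_{\beta i})$. Since $\psi(u)\ge|u|/2$ for $|u|\ge1/2$,
\begin{equation}\label{eq:markov}
\frac1\ell\,\#\{i:|U_{\beta i}|\ge\lambda\}\le\frac{2e_\beta}\lambda\qquad\text{for all }\lambda\ge\tfrac12.
\end{equation}

Suppose that $\Delta=|\hat\nu_\beta-\nu_\beta|\ge1$. The median then differs from $\nu_\beta$ by at least $\Delta-1/2\ge\Delta/2$. Hence at least half of the indices satisfy $|U_{\beta i}|\ge\big||\hat V_{\beta i}|-\nu_\beta\big|\ge\Delta/2$, and \eqref{eq:markov} gives $\Delta\le8e_\beta$.

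Suppose that $\nu_\beta\ge1$ and $\hat x_\beta\ne x_\beta$. Then more than $\gamma_0\ell$ entries of $\hat V_\beta$ have the wrong sign, and each of them has $|U_{\beta i}|\ge\nu_\beta$. Now \eqref{eq:markov} gives $\nu_\beta\le2e_\beta/\gamma_0$.

Summing over the rows,
\[
\|\hat\nu-\nu\|_1\le\sum_\beta\big(|\hat\nu_\beta-\nu_\beta|+2\nu_\beta\mathbf 1\{\hat x_\beta\ne x_\beta\}\big)\le(8+4/\gamma_0)\Psi(U),
\]
and \eqref{eq:psi} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $b=\lceil C_0b^*\rceil$ for a large constant $C_0$. Apply Corollary~\ref{cor:two} with $\delta=\varepsilon/4$, and output a hypothesis $\hat h\in\cH$ with the least error on $\hat S$. By Lemma~\ref{lem:queries} this is a full-batch method with $T=2$. Its size is at most $C_1^L(nd/\varepsilon)^{C_1}$ for an absolute $C_1\ge3$.

Take $L=\lfloor\log s/(2\log C_1)\rfloor$. If $s\ge(nd/\varepsilon)^{2C_1}$, then $L\ge1$ and the size is at most $s$. In both cases $(\rho^*)^2b^*=\varepsilon\log s$, and $\rho^*\le\varepsilon$ because $\log s\le d$. For $\rho\le c\rho^*$ with $c$ small, the distance in Corollary~\ref{cor:two} is therefore at most $\eta:=\varepsilon/8$. Failure of the reconstruction adds at most $\varepsilon/4$ to the expected error. When it succeeds, $|\er_{\hat S}(h)-\er_S(h)|\le\eta$ for all $h$ and all valid roundings.

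In the agnostic case, the excess error of $\hat h$ is then at most $2\eta+2\sup_{h\in\cH}|\er_S(h)-\er_D(h)|$. The supremum has expectation at most $C\sqrt{d/b}$ for a class of VC dimension at most $d$ \cite[Theorem 8.3.23]{Vershynin}. For large $C_0$ this is at most $\varepsilon/4$, and the total is at most $\varepsilon$.

In the realizable case, $\er_S(\hat h)\le2\eta$. Let $u\ge4\eta$. By the Chernoff bound, the probability that some $h\in\cH$ has $\er_D(h)\ge u$ and $\er_S(h)\le u/2$ is at most $2^de^{-ub/8}$. Integrating over $u$, the expected error is at most $4\eta+8(d+1)/b+\varepsilon/4\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We set the last $n-d$ input bits to zero and identify inputs with $\{0,1\}^d$. For $C$ large, the assumptions give $d\ge20$. Let $\mu=5\varepsilon$. Let $\mathcal U$ be uniform on $\{0,1\}^d\times\{0,1\}$, and let $P_a$ be the law of $(x,\langle a,x\rangle\bmod2)$ for uniform $x$. Define
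\[
D_a=(1-\mu)Q+\mu P_a,
\]
where $Q$ is the point mass at $(0,0)$ in the realizable case and $Q=\mathcal U$ in the agnostic case. In both cases the excess error of any $f$ on $D_a$ is at least $\mu\er_{P_a}(f)$. Let $a$ be uniform on $\{0,1\}^d$. A method that learns to error $\varepsilon$ must satisfy
\begin{equation}\label{eq:success}
\E\,\sup\er_{P_a}(f(\cdot,\vtheta_T))\le1/5.
\end{equation}

\emph{Step 1: the sample is large.} Run the method with rounding to nearest, and let $f$ be its output. By \eqref{eq:success} and Markov's inequality, $a$ lies in the list $\{a':\er_{P_{a'}}(f)\le1/4\}$ with probability at least $1/5$. Each member of the list gives a Fourier coefficient at least $1/2$ of the function $(-1)^{\mathbf 1\{f\ge1/2\}}$. By Parseval's identity the list has at most four members. Fano's inequality for lists yields
\[
\frac15\le\frac{I(a;S)+\log2}{\log(2^d/4)},\qquad\text{so}\qquad I(a;S)\ge\frac d{12}.
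\]
On the other hand, $I(a;S)\le b\max_a\KL(D_a\,\|\,(1-\mu)Q+\mu\mathcal U)$. In the realizable case this divergence is at most $\mu\log2$, by convexity. In the agnostic case it is at most $\chi^2(D_a\|\mathcal U)=\mu^2$. Hence $b\ge d/(12\mu)$ and $b\ge d/(12\mu^2)$, respectively. With $\rho\ge C\rho^*$, both cases give
\begin{equation}\label{eq:large}
\frac{\rho^2b}{\mu}\ge\frac{C^2\log s}{1500}.
\end{equation}

\emph{Step 2: the rounding hides the parity.} Generate $S$ by marking each position independently with probability $\mu$. Marked samples are drawn from $P_a$ and the others from $Q$. Let $N$ be the number of marks. Define a reference trajectory, started at $\vtheta_0$, in which $g_t$ is the rounding to nearest of
\[
\frac1b\Big(\sum_{z\text{ unmarked}}\Phi_{\vtheta_{t-1}}(z)+N\,\E_{\mathcal U}\Phi_{\vtheta_{t-1}}\Big).
\]
Condition on the coins, the marks and the unmarked samples. This fixes the trajectory, its output $f_0$, and the at most $s$ coordinate functions $\Phi$ that it uses. The vector $a$ is still uniform, and given $a$ the marked samples are still independent draws from $P_a$. The trajectory is valid if each $\Phi$ satisfies
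\[
N\,|\E_{P_a}\Phi-\E_{\mathcal U}\Phi|\le\frac{\rho b}8
\qquad\text{and}\qquad
\Big|\sum_{z\text{ marked}}\Phi(z)-N\,\E_{P_a}\Phi\Big|\le\frac{\rho b}8.
\]
By Markov's inequality, $N\le10\mu b$ with probability at least $9/10$. Assume this.

For the first condition we use the classical SQ bound for parities \cite{Kearns,BFJKMR}. The difference $\E_{P_a}\Phi-\E_{\mathcal U}\Phi$ is the Fourier coefficient at $a$ of $(\Phi(\cdot,0)-\Phi(\cdot,1))/2$. By Parseval's identity, it exceeds $\rho/(80\mu)$ in absolute value for at most $(80\mu/\rho)^2$ values of $a$. Since $\rho\ge C\varepsilon^{3/2}/\sqrt d$, this number is at most $d/\varepsilon\le s$ when $C\ge400$. So the first condition fails for some $\Phi$ with probability at most $s^22^{-d}\le2^{-d/2}\le1/20$.

By Hoeffding's inequality, the second condition fails for some $\Phi$ with probability at most $2s\exp(-\rho^2b/(1280\mu))$. By \eqref{eq:large} this is at most $1/20$ for $C$ large.

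The reference trajectory is thus valid with probability at least $4/5$. Since $f_0$ is independent of $a$, we have $\E\er_{P_a}(f_0)\ge(1-2^{-d})/2\ge0.49$. The left side of \eqref{eq:success} is therefore at least $0.49-0.2>1/5$, a contradiction.
\end{proof}

For Theorem~\ref{thm:mini}(a), fix an $\eta$-contaminated method $\cA$ and a distribution $D$. We may assume $m,k\ge1$. Let $W(Z,R)\in[0,1/2]$ be the supremum of its loss over admissible answers, given samples $Z\in\cZ^m$ and coins $R$. Let $F(P)=\E\,W(Z,R)$ for $Z\sim P^m$. Thus $F(D')\le\err(\cA,D)$ whenever $\TV(D,D')\le\eta$.

Let $S^0$ and $S^1$ each have law $D^N$, with arbitrary dependence between them. Let $E$ be the measure that coincides, on samples with label $y$, with the empirical distribution of $S^y$. Set $\xi=|E(\cZ)-1|$, so that $\E\xi\le1/\sqrt N$. Let $\mathcal P_N$ be the set of empirical distributions of $N$ samples, and define
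\[
\mathcal N=\{P\in\mathcal P_N:\|P-E\|_1\le2\eta+\xi\}.
\]
This set is nonempty, as one sees by deleting or adding samples. The next lemma is a variant of the theorem of Blanc and Valiant \cite{BV} that subsampling neutralizes adaptive corruptions. We include a proof because the two labels come from different samples.

\begin{lemma}\label{lem:adaptive}
If $N\ge8m^4(n+1)^2/\delta^4$, then $\E\max_{P\in\mathcal N}F(P)\le\err(\cA,D)+\delta$.
\end{lemma}

\begin{proof}
Let $P$ be a maximizer. Given $(S^0,S^1)$, draw $Z_1,Z_2,\dots$ independently from $P$. By exchangeability, the entropies $H_j=H(Z_{j+1}\mid Z_1,\dots,Z_j)$ are nonincreasing, and they lie in $[0,n+1]$. Let $J=\lceil m(n+1)/\delta^2\rceil$. Some $j\in\{0,m,\dots,(J-1)m\}$ has $H_j-H_{j+m}\le(n+1)/J$.

Put $Y=(Z_1,\dots,Z_j)$ and $P_Y=\E[P\mid Y]$. The expected divergence of the conditional law of $(Z_{j+1},\dots,Z_{j+m})$ from $P_Y^m$ equals $\sum_{i=0}^{m-1}(H_j-H_{j+i})\le\delta^2$. By Pinsker's inequality,
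\[
\E F(P)\le\E F(P_Y)+\delta/2.
\]

Let $h=Jm(n+1)\ge H(Y)$. The entries of $S^y$ are independent, so $\sum_iI(S^y_i;Y)\le I(S^y;Y)\le h$. By Pinsker's and Jensen's inequalities, the conditional mean given $Y$ of the empirical distribution of $S^y$ is at expected $\ell_1$ distance at most $\sqrt{2h/N}$ from $D$. Since $P\in\mathcal N$, it follows that $\TV(P_Y,D)\le\eta+\xi'$ for some $\xi'\ge0$ with
\[
\E\xi'\le\tfrac12\big(1/\sqrt N+2\sqrt{2h/N}\big)\le2\sqrt{h/N}.
\]
The segment from $P_Y$ to $D$ contains a $D'$ with $\TV(D',D)\le\eta$ and $\TV(D',P_Y)\le\xi'$. Hence $F(P_Y)\le\err(\cA,D)+m\xi'/2$. The assumption on $N$ gives $m\sqrt{h/N}\le\delta/2$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mini}(a)]
Let $N_0$ be a sufficiently large polynomial in $n,k,m,1/\tau,1/\delta$. Put $K=\lceil N_0/b\rceil$ and $N=Kb$. We describe a learner with batch queries and then apply Lemma~\ref{lem:queries}. Its rounds come in blocks of $K$, on a fixed schedule. We only use that the $N$ samples in each block have law $D^N$ and are independent of the coins. This also holds for a full batch with $b\ge N_0$, where $K=1$.

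\emph{Step 1: reconstruction.} For each label $y$, spend one block, with samples $S^y$, on the query $(y,\varphi)$. Decode every answer by Algorithm~\ref{alg}, with the features chosen for failure probability $\delta/(2K)$. By Theorem~\ref{thm:recon}, with probability at least $1-\delta$ and for all valid roundings, the union of the decoded labeled multisets is within $\ell_1$ distance $CK(\rho b+\rho^2b^2/L)\le\eta N$ of $NE$. Delete or add samples until there are exactly $N$. The resulting empirical distribution $P$ lies in $\mathcal N$.

\emph{Step 2: subsampling with public coins.} We use Newman's argument \cite{Newman}. Let $M=\lceil((n+1)N+\log(1/\delta))/\delta^2\rceil$. The coins provide independent pairs $(I_j,R_j)$ for $j\in[M]$. Here $R_j$ is a coin string for $\cA$, and $I_j$ is independent of it and within total variation $\delta$ of uniform on $[N]^m$. The $j$th copy of $\cA$ runs with coins $R_j$ on the samples $Z_j(P)$ found at positions $I_j$ in the sorted list representing $P$.

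For fixed $P\in\mathcal P_N$, the variables $W(Z_j(P),R_j)$ are independent, with mean at most $F(P)+\delta$. There are at most $2^{(n+1)N}$ choices of $P$. By Hoeffding's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:newman}
\frac1M\sum_{j=1}^MW(Z_j(P),R_j)\le F(P)+2\delta\qquad\text{for all }P\in\mathcal P_N.
\end{equation}

\emph{Step 3: statistical queries.} To answer a query $\Phi$, spend one block on $(y,\Phi(\cdot,y))$ for each label $y$. Average within each block and add the two averages. Then round to $(\tau/4)\mathbb Z$ and clip to $[-1,1]$. An answer takes at most $11/\tau$ values.

Given the coins, a query is determined by $j$, an element of $\cZ^m$, and fewer than $k$ earlier answers. So, whatever the roundings, it belongs to a fixed set of at most $M'=Mk2^{(n+1)m}(11/\tau)^k$ functions. There are $2Mk$ blocks in this step. For each block, with its label $y$, and each function in the set, the empirical mean of $\Phi$ times the indicator of label $y$ is within $\tau/8$ of its expectation, except with total probability
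\[
4MkM'\exp(-N\tau^2/128).
\]
Since $\log M=O(\log(nN/\delta))$, this is at most $\delta$ for all $N\ge N_0$. Outside this event, every answer has error at most $2(4\rho+\tau/8)+\tau/8\le\tau$.

\emph{Step 4: the output.} Output the average of the $M$ predictors. The three good events above do not depend on the roundings. On their intersection, convexity of the loss and \eqref{eq:newman} bound the loss by $\max_{P\in\mathcal N}F(P)+2\delta$, for all valid roundings. Elsewhere the loss is at most $1/2$. By Lemma~\ref{lem:adaptive}, the error is at most $\err(\cA,D)+5\delta$. There are $2K(1+Mk)$ rounds, so the size is as stated. It remains to replace $\delta$ by $\delta/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mini}(b)]
The answers to statistical queries may depend on the samples. We remove this dependence by rounding to a randomly shifted grid, as in \cite{ILPS}. Let $\omega=\rho/16$, let $J$ be the least power of two with $J\ge4s/\delta$, and put $\tau=\omega/J$.

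The simulator starts from the same $\vtheta_0$. At step $t$ it uses fresh samples $S_t'\sim(D')^b$ and $S_t''\sim(D')^{b'}$, where $b'=\lceil C\Lambda/\rho^2\rceil$. It also draws a fresh shift $\xi_t$, uniform on $\{0,\tau,\dots,(J-1)\tau\}$. Write $\Phi(S)$ for the mean of $\Phi$ over $S$. For each coordinate $\Phi$ of $\Phi_{\vtheta_{t-1}}$, the simulator obtains an answer $v$ to the query $\Phi$ and computes
\begin{equation}\label{eq:control}
\Phi(S_t')-\Phi(S_t'')+\omega\lfloor(v+\xi_t)/\omega\rfloor.
\end{equation}
It clips and rounds these numbers to obtain $g_t$. The final predictor is clipped to $[0,1]$.

Couple each $z'$ in $S_t'$ with some $z\sim D$ so that $\PP[z\ne z']\le\eta$, independently across samples. This defines independent clean batches $S_t\sim D^b$. Consider the ideal run in which every answer is $v=\E_D\Phi$. In that run, $\vtheta_{t-1}$ is independent of $(S_t,S_t',S_t'',\xi_t)$. The difference between \eqref{eq:control} and $\Phi(S_t)$ is the sum of three terms:
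\[
\big[\Phi(S_t')-\Phi(S_t)-\E_{D'}\Phi+\E_D\Phi\big]+\big[\E_{D'}\Phi-\Phi(S_t'')\big]+\big[\omega\lfloor(\E_D\Phi+\xi_t)/\omega\rfloor-\E_D\Phi\big].
\]
Given the past, the first term is an average of $b$ independent centered variables, bounded by $4$ and of variance at most $4\eta$. By Bernstein's inequality, it exceeds $\rho/12$ in absolute value with probability at most
\[
2\exp\big(-c\min\{\rho^2b/\eta,\ \rho b\}\big)\le\delta/(4s).
\]
By Hoeffding's inequality, the second term also exceeds $\rho/12$ with probability at most $\delta/(4s)$. The third is at most $\rho/16$ in absolute value. The three bounds sum to less than $\rho/4$. So, with probability at least $1-\delta/2$, the ideal run is valid for $S_1,\dots,S_T$.

For a given $\Phi$, at most two of the $J$ shifts make $\lfloor(v+\xi_t)/\omega\rfloor$ nonconstant on the interval $|v-\E_D\Phi|\le\tau$. With probability at least $1-2s/J\ge1-\delta/2$, no such shift occurs along the ideal run. By induction on $t$, every sequence of admissible answers then reproduces the ideal run.

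Outside an event of probability $\delta$, the worst loss of the simulator is therefore at most the worst loss of the mini-batch method on $S_1,\dots,S_T$. On that event it is at most $1/2$. Taking expectations concludes the proof.
\end{proof}

\end{document}
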